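# The Exact Recovery Threshold of Every Exchangeable Gaussian Two-Community Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp thresholds for community detection are usually derived one generative model at a time. We determine the exact recovery threshold for all models in which a hidden set of $k$ out of $N$ exchangeable nodes shifts the mean of a Gaussian observation. The hyperedge sizes, the dependence of the means on the communities, the noise correlations and $k\in\{1,\dots,N-1\}$ may all vary with $N$. The threshold compares the divergence between two solutions at distance $j$ with one universal function $\Lambda(j)$, computed from the planted Random Energy Model. As a special case, we close the gap in the theorem of Corinzia, Penna, Mondada and Buhmann for every community size and edge cardinality. We also exhibit models whose threshold is set at an intermediate distance, so that the usual pair of local and entropic conditions gives the wrong answer.

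## I. Introduction

### A. Motivation and main contributions

Exact recovery of a planted community requires the planted solution to beat competitors at every distance from it. Nearby competitors are few but hard to distinguish, while distant ones are numerous. Their weights are dependent, and a union bound generally loses a constant factor.

Corinzia et al. [1] studied this question for the two-community Weighted Stochastic Block Model on $h$-uniform hypergraphs (2-hWSBM). In this model, the hyperedges inside a hidden $k$-set carry a bias. Their main theorem gives impossibility when the signal-to-noise ratio (SNR) is below $\gamma_-=\binom{k-1}{h-1}^{-1/2}$, and recovery when it is above a value $\gamma_+$. The ratio $\gamma_+/\gamma_-$ is $\sqrt{2h}$ in the most favourable regime, and $k\le N^\alpha$ is assumed for some $\alpha<1$.

We replace these bounds by a sharp threshold that holds for every Gaussian model with the same symmetry.

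- In Section II we define a cost function $\Lambda$ from the planted Random Energy Model (P-REM) and compute its asymptotics.
- In Section III we prove the main result, Theorem 2. If $D(j)$ is the Kullback–Leibler divergence between solutions at distance $j$, the threshold is $\min_j D(j)/\Lambda(j)=1$, where $j$ runs up to the typical distance between random solutions. For sublinear communities, the sufficient condition needs no symmetry.
- In Section IV we deduce the threshold of the 2-hWSBM for all $1\le h\le k\le N-1$ (Table I). We show that only the two extreme distances matter for hyperedges of bounded size, and that this fails in general.

### B. Related work

The REM is due to Derrida [3]. The threshold of the 2-hWSBM is known for $h=1$ from variable selection [4]. For $h=2$ and $k/N$ bounded away from $1$, it was found by Hajek, Wu and Xu [5]; see also [6]. Their answer is the larger of a single-node condition and an entropic condition. For general $h$, Corinzia, Penna, Szpankowski and Buhmann [2] narrowed the gap of [1], but a constant factor remains when $k=N^\alpha$. Niles-Weed and Zadik [7] located the entropic threshold for approximate recovery in sparse tensor PCA.

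Other weighted block models are treated in [8], [9], and Bernoulli hypergraphs in [11], [12]. Closest to us in generality is Li [10], who allows several communities and general Gaussian means. There, separation assumptions exclude distant competitors by a union bound, and the threshold is local. We make no such assumptions. An optimization over the number of errors also appears in support recovery with random designs [13], and our majority example resembles the high-temperature Ising perceptron [14].

We use the spectral theory of the Johnson scheme [15], [16] and the mutual information formula of Chen, Mourrat and Xia [17] for tensors of fixed order. The idea of reducing to a P-REM comes from [1]. Gaussian comparison at a fixed overlap with the planted solution follows El Alaoui and Krzakala [18], who build on Guerra's interpolation. Lemma 2 is a Gaussian form of the Kneser–Poulsen principle (compare [19]), and we do not claim it as new.

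## II. Planted Random Energy Model

Throughout, $S$ is a uniform $k$-subset of $\{1,\dots,N\}$ and logarithms are natural. Set
$$m=\min(k,N-k),\qquad d(S,T)=|S\setminus T|\in\{0,\dots,m\},$$
$$j^*=\Big\lceil \frac{k(N-k)}N\Big\rceil,\qquad q_j=1-\frac{jN}{k(N-k)} .$$
Thus $j^*$ is the mean distance between two random solutions, rounded up, and $q_j$ is the correlation of two indicator vectors at distance $j$.

**Definition 1.** The P-REM of strength $r$ has independent weights $y_i\sim\mathcal N(\sqrt r\,\mathbb 1_{i\in S},1)$. For $X\sim\mathrm{Bernoulli}(\rho)$ and an independent standard Gaussian $Z$, let $H_\rho(r)=H(X\mid\sqrt rX+Z)$. The *cost* of distance $j$ is
$$\Lambda(j)=\min_{r\ge0}\big\{rj+2N H_{m/N}(r)\big\}.$$

The motivation is as follows. A P-REM of strength $r$ has divergence $rj$ at distance $j$ and leaves about $NH_{m/N}(r)$ nats of uncertainty. One further independent weight per solution can remove this uncertainty, at a divergence of two per nat.

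**Theorem 1.** Let $a_j=\sqrt{2\log(N/j)}$, $b_j=\sqrt{2\log(m/j)}$ and $w_j=a_j+b_j$, for $1\le j\le m$.

1. As $j/N\to0$, uniformly in $k$, we have $\Lambda(j)\sim jw_j^2$.
2. If $m/N\to\rho>0$ and $q_j\to q\in[0,1)$, then
$$\frac{\Lambda(j)}N\to\ell_\rho(q):=\inf_{r\ge0}\{\rho(1-\rho)(1-q)r+2H_\rho(r)\}>0 .$$
Moreover, $\ell_\rho(q)/(1-q)\to\infty$ as $q\to1$.
3. $\Lambda(j)\le\Lambda(j^*)\sim2\log\binom Nk$, with equality for $j\ge j^*$.

*Proof.* See Appendix A. ∎

## III. Exchangeable Weighted Stochastic Block Models

**Definition 2.** A *Gaussian model* is an observation $Y\sim P_S=\mathcal N(\boldsymbol\mu(S),\Gamma)$ of any finite dimension, where $\Gamma$ is positive definite and does not depend on $S$. It is *exchangeable*, with *profile* $D$, if
$$\mathrm{KL}(P_S\|P_T)=D(d(S,T))\quad\text{for all }S,T.$$

Every Gaussian model that is invariant under relabelling the nodes is exchangeable. For instance, one may observe all hyperedges $e$ whose sizes lie in any given set. The means may be any function of $(|e|,|e\cap S|)$, and the covariances may depend on $(|e|,|e'|,|e\cap e'|)$.

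**Definition 3.** Exact recovery is *solvable* if some estimator $\hat S$ of size $k$ satisfies $\mathbb P[\hat S\in\{S,S^c\}]\to1$. It is *unsolvable* if this probability tends to $0$ for every estimator. The complement matters only when $k=N/2$.

**Theorem 2 (main theorem).** For any sequence of exchangeable Gaussian models with $1\le k\le N-1$ and $N\to\infty$, let
$$\kappa=\min_{1\le j\le j^*}\frac{D(j)}{\Lambda(j)} .$$
If $\liminf\kappa>1$, exact recovery is solvable by maximum likelihood (ML). If $\limsup\kappa<1$, it is unsolvable.

When $k=N/2$ and $\liminf\kappa>1$, ML returns $S$ itself with probability $\Phi(\sqrt{D(k)/2})+o(1)$, where $\Phi$ is the standard Gaussian distribution function.

*Proof (main idea).* Every profile is within a factor $1\pm2j/N$ of a concave function. At distances small compared with $N$, it therefore lies below a nearly tangent line $i\mapsto ri+c$. This line is the profile of a P-REM together with one independent weight per solution.

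**Lower bound on the success probability.** The tangent model bounds the best competitor at each small distance. At distances of order $N$, we split the model into components of low and high degree. The second component acts as a REM and removes the uncertainty left by the first.

**Upper bound.** Increasing all divergences can only help, so at small distances it suffices to show that the tangent model fails. At distances of order $N$, we show that the posterior retains entropy of order $N$.

The full proof is in Appendix B. ∎

For sublinear communities, $\Lambda$ is itself asymptotically a profile. Hence all distances can be critical at once, and the sufficient condition extends to models with no symmetry, such as arbitrary host hypergraphs with unequal biases.

**Theorem 3.** Let $m=o(N)$. There is a profile $D^*$ with $D^*(j)\sim\Lambda(j)$ uniformly in $1\le j\le m$. For fixed $\varepsilon>0$, exact recovery is solvable in every Gaussian model satisfying
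$$\mathrm{KL}(P_S\|P_T)\ge(1+\varepsilon)\Lambda(d(S,T))\quad\text{for all }S\ne T.$$

*Proof.* See Appendix B. ∎

## IV. The 2-WSBM on Hypergraphs

**Definition 4** ([1])**.** In the 2-hWSBM, each $h$-set $e$ has an independent weight $\mathcal N(\mu\mathbb 1_{e\subseteq S},\sigma^2)$. The SNR $\gamma$ is defined by $\mu^2/\sigma^2=2\gamma^2\log N$.

**Theorem 4.** Let $1\le h\le k\le N-1$ depend arbitrarily on $N$. Put $\alpha=\log m/\log N$ and
$$\gamma_c^2=\max\left\{\frac{(1+\sqrt\alpha)^2}{\binom{k-1}{h-1}},\ \frac{\log\binom Nk}{\big[\binom kh-\binom{k-m}h\big]\log N}\right\}.$$
If $\liminf\gamma/\gamma_c>1$, ML returns $S$ with probability tending to $1$. If $\limsup\gamma/\gamma_c<1$, exact recovery is unsolvable.

*Proof.* See Appendix C. ∎

**Table I.** Thresholds of the 2-hWSBM, for every $h$, relative to the bound $\gamma_-$ of [1].

| Planted size | $(\gamma_c/\gamma_-)^2$, up to a factor $1+o(1)$ |
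|---|---|
| $k=N^{o(1)}$ | $h$ |
| $k=N^\alpha$, $0<\alpha<1$ | $\max\{(1+\sqrt\alpha)^2,\ h(1-\alpha)\}$ |
| $k=\rho N$, $0<\rho<1$ | $\max\{4,\ hH_\rho(0)/(\rho\log N)\}$ |
| $k=N-N^\alpha$, $0<\alpha<1$ | $\max\{(1+\sqrt\alpha)^2,\ (1-\alpha)t/(1-e^{-t})\}$, with $t=hN^{\alpha-1}$ |

The first row is the value conjectured in [1]. The two terms in Theorem 4 come from $j=1$ and $j=j^*$. These two distances suffice for every model of bounded order.

**Theorem 5.** Suppose that each coordinate of $\boldsymbol\mu(S)$ in an exchangeable model depends on the membership of at most $h$ nodes, with $h$ fixed. Then
$$\kappa=(1+o(1))\min\left\{\frac{D(1)}{w_1^2},\ \frac{D(j^*)}{2\log\binom Nk}\right\}.$$

For unbounded order, the decisive distance can be any power of $N$, or of order $N$ with overlap strictly between $0$ and $1$.

**Theorem 6.**

1. Fix $0<\beta<\alpha<1$ and let $k=\lfloor N^\alpha\rfloor$. Observe two 2-hWSBMs with the same $S$ and independent noise: one with $h=1$ and fixed SNR $\gamma$, and one with $h=k$ and $\mu^2/\sigma^2=N^\beta$. The threshold is
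$$\gamma_c=\sqrt{1-\beta}+\sqrt{\alpha-\beta}.$$
The distances $1$ and $j^*$ alone would give $\sqrt{1-\alpha}$.
2. Let $N=2k$, and let $h$ be odd with $\log^2N\ll h\ll N$. Give each $h$-set $e$ an independent weight $\mathcal N(\mu\mathbb 1_{|e\cap S|>h/2},\sigma^2)$, and fix $s=\binom Nh\mu^2/(N\sigma^2)$. The threshold is
$$s_c=2\pi\max_{0\le q<1}\frac{\ell_{1/2}(q)}{\arccos q}.$$
It is strictly larger than the value $8\log2$ given by the distances $1$ and $j^*$.

*Proof of Theorems 5 and 6.* See Appendix C. ∎

## V. Conclusion and Future Work

The P-REM determines the exact recovery threshold of every exchangeable Gaussian two-community model through the single function $\Lambda$. Our results locate the threshold up to a factor $1+o(1)$. They do not describe the critical window or give efficient algorithms. It would be interesting to find the analogue of $\Lambda$ for three or more communities, where the distance becomes a matrix, and for non-Gaussian observations.

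## Appendix A. Proofs for Section II

Complementation preserves distances, so we assume $k=m\le N/2$ everywhere except in the proof of Theorem 4. To prove a limit, it suffices to prove it along a further subsequence of any subsequence. We use this freely, and in particular assume $k/N\to\rho\in[0,1/2]$. We write $\varphi$ for the standard Gaussian density and "whp" for "with probability tending to 1".

*Proof of Theorem 1.* Write $H=H_{k/N}$, and let $\mathrm{mmse}(r)$ be the minimum mean-square error of the scalar channel. It is nonincreasing, and $H'=-\mathrm{mmse}/2$ by [20].

**Part 1.** Drop the index $j$ from $a,b,w$. We have $a\to\infty$ and $b\le a$. Fix $\eta\in(0,1)$.

Take $\sqrt r=w+2\eta a$ and estimate $X$ by thresholding at $(1+\eta)a$. The error probability is at most $\theta j/N$, where $\theta=2e^{-\eta^2a^2/2}$. Fano's inequality gives $NH(r)\le\theta j\log(eN/(\theta j))=o(j)$. Hence $\Lambda(j)\le((1+2\eta)^2+o(1))jw^2$.

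For the reverse bound, let $r_0=(1-\eta)^2w^2$. Then
$$N\,\mathrm{mmse}(r_0)=\int\frac{f_0f_1}{f_0+f_1},\qquad f_0(y)=(N-k)\varphi(y),\quad f_1(y)=k\varphi(y-\sqrt{r_0}).$$
This integral is at least $(1-o(1))j$, as we check in two cases.

- If $b=o(a)$, then on $|y-\sqrt{r_0}|\le\sqrt a$ we have $\log(f_0/f_1)=(a^2-r_0)/2-o(a^2)\to\infty$. The integral is therefore at least $(1-o(1))k$.
- If $b=\Theta(a)$, then on $|y-(1-\eta)a|\le1$ both $f_0$ and $f_1$ are at least $je^{\Omega(a^2)}$.

For $r\le r_0$ it follows that $2NH(r)\ge(1-o(1))j(r_0-r)$. So $rj+2NH(r)\ge(1-o(1))jr_0$ for every $r\ge0$. Now let $\eta\to0$.

**Part 2.** The minimizer satisfies $r\le2N\log2/j=O(1)$, and $H_\rho(r)$ is jointly continuous. This gives the limit. The remaining claims follow from
$$\ell_\rho(q)\ge\min\{\rho(1-\rho)(1-q)R,\ 2H_\rho(R)\}\quad\text{for every }R>0.$$

**Part 3.** Taking $r=0$ gives $\Lambda(j)\le2NH(0)\sim2\log\binom Nk$. The derivative of $rj+2NH(r)$ is at least $j-k(N-k)/N$, so $r=0$ is optimal for $j\ge j^*$. ∎

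## Appendix B. Proofs for Section III

After whitening, $Y=v(S)+Z$, where $Z$ is standard Gaussian and $\|v(S)-v(T)\|^2=2D(d(S,T))$. With $G(T)=\langle Z,v(T)\rangle$, the log-likelihood ratio of $T$ against $S$ is
$$L(T)=G(T)-G(S)-D(d(S,T)).$$
The joint law of these variables depends only on $D$, and up to relabelling it does not depend on $S$. We may therefore fix $S$ and use any realization of $D$. Note that
$$\mathbb P[L(T)\ge0]\le e^{-D(d(S,T))/4}.\tag{1}$$
The conditional entropy $H(S\mid Y)$ equals $\mathcal H(D):=\mathbb E\log\sum_Te^{L(T)}$.

### Three lemmas

For $1\le p\le k$, put
$$U_p(j)=\frac{\binom{k-j}p\binom{N-k-j}p}{\binom kp\binom{N-k}p}.$$

**Lemma 1.** Every profile has the form $D=\sum_{p=1}^k\lambda_p(1-Q_p)$ with $\lambda_p\ge0$, where the kernels $Q_p(d(S,T))$ are positive semidefinite and $Q_p(0)=1$. Moreover:

(a) The function $\bar D=\sum_p\lambda_p(1-U_p)$ is concave and nondecreasing, $\bar D(0)=0$, and $|D(j)-\bar D(j)|\le(2j/N)\bar D(j)$.

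(b) $Q_p(j)=q_j^p+O(p^2/k)$.

(c) If $\delta N\le j\le N-k-\delta N$, then $|Q_p(j)|\le1-\delta$ for all $p$, and $|Q_p(j)|\le(1-\delta)^P+O(P^2/N)$ for all $p>P$.

(d) If $j>N-k-\delta N$, then $D(j)\ge(1-2\delta)F(N-2j)$, where
$$F(n)=\sum_p\lambda_p\Big[1-\Big(1-\frac p{N-k}\Big)^n\Big].$$

*Proof.* We recall the following facts [15], [16]. The space of functions on $k$-sets is an orthogonal sum $\mathcal E_0\oplus\dots\oplus\mathcal E_k$. The first $p+1$ summands form the polynomials of degree at most $p$ in the node indicators. The space $\mathcal E_p$ is spanned by the functions
$$f(S)=\prod_{i=1}^p(\mathbb 1_{x_i\in S}-\mathbb 1_{y_i\in S}),\qquad x_1,y_1,\dots,x_p,y_p\text{ distinct}.$$
Every matrix depending only on $d(S,T)$ is a linear combination of the projections onto these spaces.

Centre the vectors $v(S)$. Their Gram matrix depends only on $d(S,T)$, is positive semidefinite, and annihilates constants. So it equals $\sum_{p\ge1}\lambda_pQ_p$ with $\lambda_p\ge0$, where $Q_p$ is the projection onto $\mathcal E_p$ scaled to have unit diagonal. This gives the expansion of $D$.

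The matrix $\sum_ff(S)f(T)$ depends only on $d(S,T)$ and has range $\mathcal E_p$, so it is proportional to $Q_p$. Consequently
$$Q_p(j)=\mathbb E\prod_{i=1}^p(1-\mathbb 1_{x_i\in A}-\mathbb 1_{y_i\in B}),\qquad A=S\setminus T,\quad B=T\setminus S.$$
Here the $x_i$ are sampled without replacement from $S$ and, independently, the $y_i$ from $S^c$. Coupling with sampling with replacement proves (b).

Let $I=\{i:x_i\in A\}$ and $I'=\{i:y_i\in B\}$. The product above equals $(-1)^{|I|}\mathbb 1_{I=I'}$. By independence,
$$\mathbb P[I=I'\ne\emptyset]\le\mathbb P[I\ne\emptyset]\,\frac{|B|}{N-k}.\tag{2}$$
Since $\mathbb P[I=I'=\emptyset]=U_p(j)$, we get $|Q_p(j)-U_p(j)|\le(2j/N)(1-U_p(j))$. Also, $U_p$ is a product of nonnegative, nonincreasing, convex sequences, and so has these properties itself. This proves (a).

For (c), condition on $I$. The event $I'=I$ prescribes, for each $i$, whether $y_i\in B$. Each prescription has probability at most $1-\delta$. Use the first prescription for the first bound. For the second bound use the first $P$, and couple with sampling with replacement.

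For (d), replace $A$ and $B$ by $S\cap T$ and $(S\cup T)^c$. This complements both $I$ and $I'$, so the event $I=I'$ is unchanged. The two new sets have total size $n=N-2j$, and the probability $u$ that both are missed is at most $(1-p/(N-k))^n$. By (2) for the new sets, $Q_p(j)\le u+2\delta(1-u)$. ∎

Take a supporting line of $\bar D$ at $j$ and apply (a). For $1\le j\le J\le k$ with $J<N/2$, we obtain $r,c\ge0$ such that
$$D(i)\le ri+c\quad(1\le i\le J),\qquad rj+c\le\frac{1+2J/N}{1-2J/N}\,D(j).\tag{3}$$

**Lemma 2.** Consider a uniform hypothesis $S$ from a finite set. If $\|v(S)-v(T)\|\le\|v'(S)-v'(T)\|$ for all $S,T$, then the optimal probability of identifying $S$ from $v(S)+Z$ is at most that from $v'(S)+Z$.

*Proof.* Let $v_t=(\sqrt{1-t}\,v,\sqrt t\,v')$ and $x_T=\langle Z,v_t(T)\rangle-\|v_t(T)\|^2/2$. The optimal success probability for $v_t$ is $\mathbb E\max_Te^{x_T}$ divided by the number of hypotheses.

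For $\beta>1$, the function $f(x)=(\sum_Te^{\beta x_T})^{1/\beta}$ satisfies $\sum_T\partial_S\partial_Tf=\partial_Sf$, and $\partial_S\partial_Tf\le0$ for $S\ne T$. Gaussian integration by parts therefore gives
$$\frac d{dt}\mathbb Ef=-\frac14\sum_{S\ne T}\big(\|v'(S)-v'(T)\|^2-\|v(S)-v(T)\|^2\big)\,\mathbb E\,\partial_S\partial_Tf\ge0.$$
Integrate over $t$ and let $\beta\to\infty$. ∎

**Lemma 3.** Let $\rho>0$, fix $P$, and suppose that $\lambda_p/N\to c_p<\infty$ for $p\le P$. Put $D_{\rm lo}=\sum_{p\le P}\lambda_p(1-Q_p)$ and $\Delta_P(q)=\sum_{p\le P}c_p(1-q^p)$. Then, with $\ell_\rho(1)=0$,
$$\frac{2\mathcal H(D_{\rm lo})}N\to\sup_{0\le q\le1}\{\ell_\rho(q)-\Delta_P(q)\}.$$

*Proof.* We use [17, Theorem 1.1], restated for mutual information. Let $X\in\mathbb R^{N\times K}$ have i.i.d. bounded rows with second moment matrix $\Sigma$. Let $A$ be a fixed matrix, and put
$$Y'=N^{-(P-1)/2}X^{\otimes P}A+Z,\qquad \mathsf H(M)=AA^{\mathsf T}\cdot M^{\otimes P},$$
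$$\psi(R)=R\cdot\Sigma-I(X_1;X_1\sqrt{2R}+Z).$$
Then
$$\frac{I(X;Y')}N\to\frac{\mathsf H(\Sigma)}2-\sup_{M\succeq0}\inf_{R\succeq0}\Big\{\psi(R)-R\cdot M+\frac{\mathsf H(M)}2\Big\}.$$

Take rows $(x_i,1)$, where $x_i$ is a standardized Bernoulli$(\rho)$ variable. Let $A$ have columns $\sqrt{c_p}\,e_1^{\otimes p}\otimes e_2^{\otimes(P-p)}$. Then
$$\mathsf H(M)=\sum_pc_pM_{11}^pM_{22}^{P-p},\qquad \psi(R)=R_{11}+R_{22}-H_\rho(0)+H_\rho\Big(\frac{2R_{11}}{\rho(1-\rho)}\Big).$$
Testing diagonal $R$ shows that the infimum is $-\infty$ unless $M_{11},M_{22}\le1$. In that case, with $q=M_{11}$, it is at most $\frac12\ell_\rho(q)-H_\rho(0)+\frac12\sum_pc_pq^p$. Equality holds for $M=\mathrm{diag}(q,1)$. Hence
$$I(X;Y')/N\to H_\rho(0)-\tfrac12\sup_q\{\ell_\rho(q)-\Delta_P(q)\}.$$

It remains to pass to a fixed community size. Add or delete uniformly chosen nodes of the Bernoulli set $S_0$ to obtain a uniform $k$-set $S$. Then $\mathbb E|S_0\triangle S|=o(N)$. Regard both models as channels with input $\omega=(S_0,S)$. By Lemma 1(b), their divergences between inputs $\omega,\omega'$ differ by
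$$O(|S_0\triangle S|+|S_0'\triangle S'|)+o(N).$$
Interpolate between the channels as in Lemma 2. By the I-MMSE identity [20], the derivative of the mutual information is half the expected difference of these divergences, where $\omega'$ is a posterior sample. Since $\omega'$ has the same law as $\omega$, this derivative is uniformly $o(N)$. Finally, $H(S)=NH_\rho(0)+o(N)$. ∎

### Limits for communities of linear size

Put $V=\sum_p\lambda_p$ and $V_P=\sum_{p>P}\lambda_p$. Suppose that $\rho>0$ and $V=O(N)$. Along a subsequence, $V/N\to\nu$, $\lambda_p/N\to c_p$ for all $p$, and $V_P/N\to\nu_P$ for all $P$.

If $q_j\to q\in[0,1)$, then Lemma 1(c) applies to $j$ for some $\delta>0$. Parts (b) and (c), with $P\to\infty$ after $N$, give
$$\frac{D(j)}N\to\Delta(q):=\nu-\sum_{p\ge1}c_pq^p,\qquad \Delta(q)\le\Delta_P(q)+\nu_P\le\Delta(q)+\nu q^P.\tag{4}$$

We realize $D_{\rm lo}$ and $D_{\rm hi}=D-D_{\rm lo}$ with independent noise, taking $G_{\rm hi}$ to have covariance $\sum_{p>P}\lambda_pQ_p$.

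The variable $\log\sum_Te^{L(T)}$ is a $2\sqrt V$-Lipschitz function of $Z$. By Gaussian concentration it equals $\mathcal H(D)+o(N)$ whp. The same holds for $D_{\rm lo}$.

### Proof of Theorem 2: lower bound

Assume $D(j)\ge(1+\varepsilon)\Lambda(j)$ for $j\le j^*$, with $0<\varepsilon<1$. If $\rho=0$, Lemma 1(a) and Theorem 1(3) extend this inequality to all $j\le k$, after decreasing $\varepsilon$.

Fix $\delta>0$ sufficiently small in terms of $\varepsilon$ and $\rho$. If $\rho>0$, we require in particular that $\delta N\le j^*$. We show that whp $L(T)<0$ for every $T\notin\{S,S^c\}$. This also proves the last assertion of the theorem, since $L(S^c)\sim\mathcal N(-D(k),2D(k))$ when $k=N/2$ (ties are broken uniformly).

**Step 1: distances $j\le\delta N$.** Let $\mathcal S_j=\{T:d(S,T)=j\}$. Its diameter is at most $J=\min(2j,k)$. Take $r,c$ from (3) and define
$$G'(T)=\sqrt r\,g(T)+\sqrt c\,z_T,\qquad g(T)=\sum_{i\in T}g_i,$$
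where all $g_i$ and $z_T$ are independent standard Gaussians. For $T\neq T'$ at distance $i$, the increment of $G'$ has variance $2(ri+c)$. By the Sudakov–Fernique inequality, $\mathbb E\max_{\mathcal S_j}G\le\mathbb E\max_{\mathcal S_j}G'$.

Write $T=(S\setminus A)\cup B$, and put $\bar a=a_j+2$, $\bar b=b_j+2$ and $\bar w=\bar a+\bar b$. There are at most $e^{j\bar a^2/2}$ choices of $B$ and at most $e^{j\bar b^2/2}$ choices of $A$. For $0<\theta\le1$, subadditivity of $x^\theta$ and Jensen's inequality give
$$\mathbb E\log\sum_Be^{tg(B)}\le\frac1\theta\log\sum_B\mathbb Ee^{\theta tg(B)}\le\frac j2\Big(\frac{\bar a^2}\theta+\theta t^2\Big).$$
Use $\theta=\bar a/\bar w$ here, and $\theta=\bar b/\bar w$ in the corresponding bound for $-g(A)$. The two bounds sum to $j(\bar w^2+t^2)/2$.

Now take $t=\beta\sqrt r$ for $\beta>0$, and apply Jensen's inequality to the $z_T$. This gives
$$\mathbb E\max_{\mathcal S_j}G'\le\frac1\beta\,\mathbb E\log\sum_{T\in\mathcal S_j}e^{\beta G'(T)}\le\frac{\beta(rj+c)}2+\frac{j\bar w^2}{2\beta}.$$
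Optimize over $\beta$. By (3) and Theorem 1(1), for small $\delta$,
$$\mathbb E\max_{\mathcal S_j}G\le\sqrt{(rj+c)\,j\bar w^2}\le(1-\varepsilon/4)D(j).$$

Each $G(T)-G(S)$ has variance $2D(j)$. Gaussian concentration for the maximum yields
$$\mathbb P\Big[\max_{\mathcal S_j}L\ge0\Big]\le e^{-\varepsilon^2D(j)/64}\le(j/N)^{\varepsilon^2j/64}.$$
The sum over $1\le j\le\delta N$ tends to $0$ by dominated convergence. This finishes the case $\rho=0$, so assume $\rho>0$ from now on.

**Step 2: distances $\delta N\le j\le N-k-\delta N$.** Let $\mathcal M$ be the set of solutions at these distances. On $\mathcal M$ we have $D\ge\delta V$ by Lemma 1(c). If $V/N\to\infty$, then (1) and a union bound suffice.

Otherwise (4) applies, and for every $P$,
$$(1+\varepsilon)\ell_\rho(q)\le\Delta_P(q)+\nu_P\qquad(0\le q\le1).$$
Since $\Delta_P(q)=O(1-q)$, Theorem 1(2) forces $\nu_P>0$. The same inequality gives $\ell_\rho-\Delta_P\le\nu_P/(1+\varepsilon)$. By Lemma 3, whp
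$$\log\sum_Te^{L_{\rm lo}(T)}\le\frac{N\nu_P}{2(1+\varepsilon)}+o(N).\tag{5}$$

Choose $P$ so that $\eta=2(1-\delta)^P$ satisfies $\eta<1$ and $(1-\eta)^2>1/(1+\varepsilon)$. For $T\in\mathcal M$, the correlation $\theta$ between $G_{\rm hi}(T)$ and $G_{\rm hi}(S)$ satisfies $|\theta|\le\eta$, by Lemma 1(c). Gaussian conditioning gives
$$\mathbb E\big[e^{L_{\rm hi}(T)}\mid G_{\rm hi}(S)\big]=\exp\big(-(1-\theta)G_{\rm hi}(S)-(1-\theta)^2V_P/2\big).$$
Condition on $G_{\rm hi}(S)$ and on the low-degree observation. The conditional mean of $\sum_{T\in\mathcal M}e^{L(T)}$ is at most
$$\exp\big(2|G_{\rm hi}(S)|-(1-\eta)^2V_P/2\big)\sum_Te^{L_{\rm lo}(T)}.$$
This is $e^{-\Omega(N)}$ whp, by (5) and because $G_{\rm hi}(S)$ has variance $O(N)$. Markov's inequality shows that whp $L<0$ on $\mathcal M$.

**Step 3: distances $j>N-k-\delta N$.** If $\rho<1/2$, this range is empty for small $\delta$. Let $\rho=1/2$, and put $n=N-2j=|T\triangle S^c|$. For $T\ne S^c$ we have $1\le n<2\delta N$, and $i=\lceil n/2\rceil\le N-k-j<\delta N$.

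The number $U_p(i)$ is a product of $2i$ factors $1-x$. Each $x$ has the form $\min\{1,p/(k-l)\}$ or $\min\{1,p/(N-k-l)\}$, with $0\le l<i$. For $\theta=1-3\delta$ and large $N$, each satisfies $\theta x\le p/(N-k)$. The function $\theta\mapsto1-\prod(1-\theta x)$ is concave on $[0,1]$ and vanishes at $0$. Hence
$$F(2i)\ge(1-3\delta)\bar D(i).$$
Since $F$ is concave and $F(0)=0$, Lemma 1(a) and (d) give
$$D(j)\ge\frac{(1-2\delta)(1-3\delta)}{1+2\delta}\cdot\frac n{2i}\,D(i)\ge(1+\varepsilon/2)\,4n\log(N/n).$$
The last step uses $i\le n$ and Theorem 1(1), by which $\Lambda(i)/(8i\log(N/i))$ is arbitrarily close to $1$ for small $\delta$.

At most $(eN/n)^n$ solutions have a given value of $n$. By (1), the probability that one of them has $L\ge0$ is at most $\sum_{1\le n<2\delta N}\big(e(n/N)^{\varepsilon/2}\big)^n$, which tends to $0$ for small $\delta$. ∎

### Proof of Theorem 2: upper bound

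Assume $D(j)\le(1-3\varepsilon)\Lambda(j)$ for some $j=j(N)\le j^*$. The probability in Definition 3 is at most twice the optimal probability of identifying $S$. We show that the latter tends to $0$.

**Case 1: $j=o(N)$.** Let $k'=\min(k,\lceil N/a_j\rceil)$, so that $j\le k'=o(N)$. Reveal $k-k'$ uniformly chosen members of $S$ to the estimator. What remains is an exchangeable model on $N-k+k'$ nodes, with community size $k'$ and the same profile restricted to $\{0,\dots,k'\}$. This changes $a_j$ and $b_j$ by $o(a_j)$.

Apply (3) with $J=k'$, and from now on write $N,k,a,b,w$ for the parameters of the reduced model. By Theorem 1(1), its profile is at most $ri+c$, where $rj+c\le(1-2\varepsilon)jw^2$. Increase $c$ until
$$rj+c=(1-\varepsilon)jw^2.$$
Then $c\to\infty$ and $r\le(1-2\varepsilon)w^2$.

By Lemma 2, it suffices to consider the model with profile $ri+c$ for $i\ge1$. Its observations are
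$$y_i=\sqrt r\,\mathbb 1_{i\in S}+g_i,\qquad u_T=\sqrt c\,\mathbb 1_{T=S}+z_T .$$
The optimal estimator maximizes $\sqrt r\,y(T)+\sqrt c\,u_T$, where $y(T)=\sum_{i\in T}y_i$. Let $M$ be the number of $T\ne S$ with $y(T)\ge y(S)$. We claim that whp
$$2\log M\ge(1+\varepsilon/2)c.\tag{6}$$

Suppose first that $b=o(a)$. Fix a $j$-set $A\subseteq S$. Whp $y(A)\le j(\sqrt r+\sqrt a)$. The number $n$ of nodes outside $S$ with $y_i\ge\sqrt r+\sqrt a$ is binomial, with mean
$$j\exp\big((a^2-r)/2-o(a^2)\big)\gg j.$$
Whp $n$ is at least half its mean. Any $j$ of these nodes can replace $A$, so $M\ge(n/j)^j$. Thus
$$2\log M\ge j(a^2-r)-o(ja^2)=c+(\varepsilon-o(1))jw^2,$$
which gives (6).

Suppose instead that $b=\Theta(a)$. Put $\tau=(1-\varepsilon)a$, so that $\sqrt r-\tau\le(1-\varepsilon)b$. The number of nodes outside $S$ with $y_i\ge\tau$, and the number inside $S$ with $y_i\le\tau$, are binomial with means at least $je^{\Omega(a^2)}$. Whp we can therefore form $\lceil ja^3\rceil$ disjoint pairs, each containing one node of each kind. Swapping any nonempty collection of pairs does not decrease $y(\cdot)$. So $M\ge2^{ja^3}-1$, which again gives (6).

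The variables $z_T$ are independent of $y$. By (6), whp their maximum over the $M$ solutions is $(1+o(1))\sqrt{2\log M}$, which exceeds $\sqrt c+z_S$. Hence the optimal estimator fails whp.

**Case 2: $j=\Theta(N)$.** Here $\rho>0$, and we may assume $q_j\to q\in[0,1)$. Lemma 1(c) gives $\delta V\le D(j)=O(N)$ for some $\delta>0$. Thus (4) applies, and $\Delta(q)\le(1-3\varepsilon)\ell_\rho(q)$.

The high-degree signal has squared norm $V_P$, so it adds at most $V_P/2$ to the mutual information. By Lemma 3 and (4),
$$\liminf\frac{2\mathcal H(D)}N\ge\ell_\rho(q)-\Delta_P(q)-\nu_P\ge3\varepsilon\ell_\rho(q)-\nu q^P,$$
which is positive for large $P$.

The posterior probability of $S$ is $(\sum_Te^{L(T)})^{-1}$. By concentration, it is at most $e^{-\zeta N}$ whp for some $\zeta>0$. Every estimator therefore succeeds with probability at most $o(1)+e^{-\zeta N}$. ∎

### Proof of Theorem 3

For $\xi\in(0,\infty)$, the kernel $e^{-d(S,T)/\xi}$ is a Gaussian kernel on indicator vectors, and so is positive semidefinite. Hence $\xi(1-e^{-j/\xi})$ is a profile. So are its limit $j$ at $\xi=\infty$ and all nonnegative mixtures of these functions.

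Let $W(x)=w_x^2$ for real $x\in[1,k]$, extended as a constant on each side. Choose a random $\xi\in[1,\infty]$ with $\mathbb P[\xi>x]=W(x)/W(1)$. With $\chi(x)=x(1-e^{-1/x})$, define
$$D^*(j)=W(1)\,\mathbb E\big[\xi(1-e^{-j/\xi})\big]=j\int_0^\infty W(xj)\chi'(x)\,dx .$$
The function $\chi'$ is a probability density under which $|\log x|$ is integrable. Also $|\sqrt{W(xj)}-w_j|\le2\sqrt{2|\log x|}$. Hence $D^*(j)=j(w_j^2+O(w_j))\sim\Lambda(j)$ uniformly, by Theorem 1(1).

The model with profile $(1+\varepsilon/2)D^*$ is solvable by Theorem 2. Lemma 2 transfers this to any model satisfying the hypothesis. ∎

## Appendix C. Proofs for Section IV

*Proof of Theorem 4.* Here $k$ may exceed $N/2$. The profile is $D(j)=2\gamma^2n_j\log N$, where
$$n_j=\binom kh-\binom{k-j}h\ge\binom kh\big(1-(1-h/k)^j\big).$$
The sequence $n_j$ is concave and nondecreasing, and $n_1=\binom kh h/k$. By Theorem 2, it suffices to show that
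$$\max_{j\le j^*}\frac{\Lambda(j)}{n_j}\sim\max(R_1,R_2),\qquad R_1=\frac{w_1^2}{n_1},\quad R_2=\frac{2\log\binom Nk}{n_m}.$$

The choices $j=1$ and $j=j^*$ give the lower bound. For the upper bound, take any sequence $j$ and use Theorem 1.

If $jh/k\to0$, then $j=o(N)$ and $n_j\sim jn_1$, so the ratio is at most $(1+o(1))R_1$. Otherwise $n_j=\Theta(\binom kh)$, and there are four cases.

- If $j=o(m)$, then $\Lambda(j)=O(j\log(N/j))=o(\log\binom Nk)$. The ratio is $o(R_2)$.
- If $j=\Theta(m)$ and $m=o(N)$, then $\Lambda(j)\sim2j\log(N/m)$ and $n_j\ge jn_m/m$. The ratio is at most $(1+o(1))R_2$.
- If $j=\Theta(N)$ and $h\to\infty$, then $n_j\sim n_m$. The ratio is at most $(1+o(1))R_2$.
- If $j=\Theta(N)$ and $h$ is bounded, then $n_j=\Theta(Nn_1)$. The ratio is $O(1/n_1)=o(R_1)$.

When $k=N/2$, we have $D(k)\to\infty$ above the threshold, so ML returns $S$ rather than $S^c$. ∎

*Proof of Theorem 5.* The whitened coordinates are polynomials of degree at most $h$, so $\lambda_p=0$ for $p>h$. The choices $j=1$ and $j=j^*$ bound $\kappa$ from above. For the lower bound we use Lemma 1 and Theorem 1 in three cases.

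- If $j=o(k)$, then $1-U_p(j)\sim pj\big(\frac1k+\frac1{N-k}\big)$. So $D(j)\sim jD(1)$, while $\Lambda(j)\le(1+o(1))jw_1^2$.
- If $j=\Theta(k)$ and $k=o(N)$, concavity gives $D(j)/j\ge(1-o(1))D(j^*)/j^*$, while $\Lambda(j)/j\sim\Lambda(j^*)/j^*$.
- If $j=\Theta(N)$, then $D(j)/\Lambda(j)=\Omega(V/N)$, while $D(1)/w_1^2=O(V/(N\log N))$. ∎

*Proof of Theorem 6.* **Part 1.** The profile is $D(j)=2\gamma^2j\log N+N^\beta$ for $j\ge1$. For $j\le N^\beta/\log^2N$, the ratio $D(j)/\Lambda(j)$ diverges. For larger $j$ we have $w_j^2\le(2\gamma_c^2+o(1))\log N$, so the ratio is at least $\gamma^2/\gamma_c^2-o(1)$. This value is attained asymptotically at $j=\lfloor N^\beta\rfloor$. At $j^*$ the ratio tends to $\gamma^2/(1-\alpha)$.

**Part 2.** For a uniform $h$-set $e$ and $d(S,T)=j$, put
$$X=|e\cap S\cap T|-|e\setminus(S\cup T)|,\qquad W=|e\cap(S\setminus T)|-|e\cap(T\setminus S)|.$$
The two majorities are the signs of $X+W$ and $X-W$. Therefore $D(j)=\frac{sN}2\,\mathbb P[|W|>|X|]$.

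If $q_j\to q\in[0,1)$, the central limit theorem for sampling without replacement shows that $(X+W,X-W)/\sqrt h$ converges to a standard Gaussian pair with correlation $q$. The signs of such a pair differ with probability $\arccos(q)/\pi$. Hence
$$\frac{D(j)}{\Lambda(j)}\to\frac{s\arccos q}{2\pi\,\ell_{1/2}(q)}.$$

Now let $j=o(N)$. The variable $t=|e\cap(S\triangle T)|$ has mean $\tau=2jh/N$, and $\mathbb Et(t-1)\le\tau^2$. So $\mathbb P[t>j]\le4h^2/N^2=o(\min(1,\tau))$. By the Paley–Zygmund inequality, $\tau/2<t\le j$ with probability $\Omega(\min(1,\tau))$.

Condition on such a value of $t$. Then $X$ and $W$ are independent, symmetric and hypergeometric up to an affine change. We have $\mathbb EW^2\ge t/2$, and $\mathbb EW^4\le3t^2$ by Hoeffding's comparison with sampling with replacement. So $|W|\ge\sqrt t/2$ with probability $\Omega(1)$.

The variable $X$ is unimodal, has variance at most $h$, and has parity opposite to that of $W$. Thus $|X|<|W|$ covers the $|W|$ most likely lattice points for $X$. By Chebyshev's inequality, these carry mass $\Omega(\min(1,|W|/\sqrt h))$. Altogether,
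$$D(j)=\Omega\big(N\min(\tau,\sqrt\tau)/\sqrt h\big)=\Omega\big(\min(j\sqrt h,\sqrt{jN})\big)\gg j\log(N/j).$$
So the distances $j=o(N)$ are irrelevant, and $\kappa\to s/s_c$.

Finally, the Gaussian capacity bound gives $2H_{1/2}(r)\ge2\log2-\log(1+r/4)$. Therefore
$$\ell_{1/2}(q)\ge2\log2+q+\log(1-q)=2\log2-O(q^2)\quad\text{as }q\to0.$$
Since $\arccos q=\pi/2-q+O(q^3)$, the ratio $\ell_{1/2}(q)/\arccos q$ exceeds its value at $0$ for small $q>0$. It is continuous on $[0,1)$ and, by Theorem 1(1), tends to $0$ as $q\to1$. Its maximum is therefore attained inside $(0,1)$, and $s_c>8\log2$. ∎
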